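# Exact Optimality of Finite Memory Q-Learning for POMDPs with Typical Costs and a Sharp Filter Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under filter stability, finite memory Q-learning for POMDPs is known to give policies whose loss is at most of the order of the filter error. We show that for typical costs the loss is much smaller, and that below a sharp threshold it is zero. Let $\kappa$ be the exponential growth rate of the Lipschitz constants of the $n$-step filter, summed over observation sequences and maximized over policies. Suppose $\kappa<1$. Then, for every discount factor and almost every cost in a sufficiently rich family, all optimal policies follow a single finite window rule after a bounded start-up period. Q-learning with a fixed window finds an exactly optimal rule after finitely many iterations. Among POMDPs with continuous positive densities on a cube, this holds on an open and dense subset of $\{\kappa<1\}$, and it fails on an open subset of $\{\kappa<\kappa_0\}$ for every $\kappa_0>1$. Under uniform exponential filter stability alone, the typical loss is quadratic in the filter error, and the exponent two cannot be improved.

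## 1. Introduction

An optimal controller for a Partially Observed Markov Decision Process (POMDP) acts on the posterior law of the hidden state, which in general depends on the entire past. A common substitute is to treat the last $N$ observations and actions as a state and to run Q-learning. Kara and Yüksel [15] proved that these iterations converge. They also bounded the loss of the learned policy by
$$\frac{2\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t, \tag{1.1}$$
where $L_t$ is the expected total variation error of a filter restarted $N$ steps earlier from a wrong prior. In their numerical study the loss decreases faster than this filter error.

We ask how the loss actually behaves. A filter error is harmless unless it changes a decision, and there are only finitely many decisions. A finite window may therefore be exactly optimal even though it is not a sufficient statistic.

**On finite window approximations and learning.** Finite window designs go back at least to White and Scherer [23], and Q-learning on the current observation to Singh, Jaakkola and Jordan [21]. The connection with filter stability is developed in [14, 15]. Demirci, Kara and Yüksel [7] refine it using Wasserstein and Hilbert metric estimates. Golowich, Moitra and Rohatgi [10] treat observable models, and [2, 13] give finite sample guarantees. The performance bounds in these works are of first order in the filter error, and they do not vanish at a finite $N$ unless that error does. For the linear quadratic Gaussian model, Kim [17] obtains a quadratic error identity.

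**On exactly optimal finite memory policies.** The closest earlier notion is Sondik's finite transience [22]. Roughly, a policy is finitely transient if the beliefs it generates eventually stay away from its switching set. Its cost is then piecewise linear. Rabin [20] proved a control-free counterpart for probabilistic automata with positive transitions and an isolated cut-point. Both results assume the separation from the switching set. To our knowledge, it has not been determined when the optimal policy of a POMDP typically has this property.

**On typical costs.** In ergodic optimization, generic Lipschitz functions have periodic optimizers (Contreras [6]). Gao, Shen and Zhang [9] prove a measure-theoretic version on the circle, and we use their notion of a random cost. Nogueira, Pires and Rosales [19] prove typical periodicity for piecewise affine contractions. From this literature we take the plan of first bounding the complexity of the relevant trajectories and then perturbing. Those problems are deterministic. Here every observation sequence occurs, so optimal trajectories branch exponentially, and the competition between this branching and the contraction of the filter creates a threshold.

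Fast rates under an action gap condition appear in [8, 11], and the use of random costs to obtain such gaps is familiar from smoothed analysis [3]. We assume no gap condition.

**Contributions.**

(i) In Section 3 we prove that if $\kappa<1$, then almost every cost admits an exactly optimal finite window rule, the same for all priors (Theorems 3.1 and 3.2). There is no restriction on the discount factor.

(ii) In Section 4 we show that the algorithm of [15], unchanged, learns such a rule in finite time (Theorem 4.2). Without the condition $\kappa<1$, we prove that its loss, averaged over costs, is quadratic in the uniform filter error (Theorem 4.3).

(iii) In Section 5 we show that $\kappa=1$ is the sharp threshold for generic exact optimality (Theorem 5.1).

Section 6 contains two examples. The admissible families of costs are described in Section 2.3, and the cases left open are listed in Section 7.

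## 2. Partially Observed Markov Decision Processes, Filter Stability and Typical Costs

### 2.1. The model and its filter

Let $\mathbb X\subset\mathbb R^m$ be a Borel set, and let $\mathbb Y,\mathbb U$ be finite. The system evolves by $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$ and $Y_t\sim O(\cdot|X_t)$. We write $\|\cdot\|$ for the supremum norm of a function and the total variation norm of a measure. Two probability measures are thus at distance at most $2$.

We call $a_t=(u_t,y_{t+1})\in A:=\mathbb U\times\mathbb Y$ a *letter*. For $a=(u,y)$ and a finite signed measure $\mu$, let
$$(\mu K_a)(dx')=O(y|x')\int\mathcal T(dx'|x,u)\,\mu(dx).$$
For a word $w=a_1\cdots a_n$ and a belief $z\in\mathcal P(\mathbb X)$, let
$$K_w=K_{a_1}\cdots K_{a_n},\qquad p(w|z)=(zK_w)(\mathbb X),\qquad F_w(z)=\frac{zK_w}{p(w|z)}.$$

**Assumption 2.1.** There is $p_0>0$ such that $p(a|z)\ge p_0$ for all $a$ and $z$.

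Let $\tau(w)$ be the Lipschitz constant of the filter map $F_w$. It is finite, because
$$F_w(z)-F_w(z')=\frac{(z-z')K_w-\big((z-z')K_w\big)(\mathbb X)\,F_w(z')}{p(w|z)}. \tag{2.1}$$
Also $\tau(ww')\le\tau(w)\tau(w')$. Put $\tau_n=\max_{|w|=n}\tau(w)$.

**Assumption 2.2.** $\tau_n<1$ for some $n$. Equivalently, $\tau_n\to0$ exponentially.

Both assumptions are in force throughout Sections 2–4.

A *policy* is a map $\gamma$ from finite strings of observations to $\mathbb U$. The set $\Gamma$ of policies is compact in the product topology. We write $w\in\gamma$ if the actions in $w$ are those that $\gamma$ prescribes, and we then write $\gamma(w)$ for the next action. Define
$$S_n=\max_{\gamma\in\Gamma}\sum_{w\in\gamma,\ |w|=n}\tau(w),\qquad \kappa=\lim_nS_n^{1/n},\qquad \bar\kappa=\lim_n\Big(\sum_{|w|=n}\tau(w)\Big)^{1/n}.$$
By submultiplicativity, both limits exist and equal the corresponding infima. We have $\tau_n\le S_n\le|\mathbb Y|^n\tau_n$ and $\kappa\le\bar\kappa\le|\mathbb U|\kappa$. In particular, $\kappa<1$ holds exactly when $S_n<1$ for some $n$, and it implies Assumption 2.2. The term $L_t$ in (1.1) is controlled by an *average* of $\tau(w)$ over the words of a policy, whereas $S_n$ is their *sum*.

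We say that models converge if each $K_a$ converges in operator norm. By (2.1), each $F_w$ then converges uniformly, and the Lipschitz constant of the difference tends to zero. Hence both assumptions are open conditions, and $\kappa$ is upper semicontinuous.

### 2.2. Costs and optimal actions

Fix $\beta\in(0,1)$. A *cost* is a bounded Borel function $c(x,v,u)$, where $v\in A^d$ records the last $d$ letters. The usual setting is $d=0$. We allow $d>0$ so that our results apply to every transition kernel.

A *state* is a pair $s=(z,v)$ of a belief and a record, and $sw$ denotes the state reached from $s$ through $w$. Any state of the form $sw$ is said to *end in* $w$. With $\tilde c(s,u)=\int c(x,v,u)\,z(dx)$, the discounted cost is
$$J_c(s,\gamma)=\sum_{w\in\gamma}\beta^{|w|}p(w|z)\,\tilde c(sw,\gamma(w)).$$
It is linear in $c$ and in $z$, continuous in $\gamma$, and bounded by $\|c\|/(1-\beta)$. It depends continuously on the model, uniformly in $(s,\gamma)$.

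Let $V_c(s)=\min_\gamma J_c(s,\gamma)$, and let $Q_c(s,u)$ be the minimum over policies with first action $u$. Let $B$ be an upper bound on $2\|c\|/(1-\beta)$ for the costs under discussion. If $s$ and $s'$ end in the same word $w$, with $|w|\ge d$, then
$$|J_c(s,\gamma)-J_c(s',\gamma)|\le B\tau(w). \tag{2.2}$$
The same bound holds for $Q_c$ and $V_c$.

An action is *$\delta$-optimal* at $s$ if $Q_c(s,u)\le V_c(s)+\delta$. A word is $\delta$-optimal from $s$ if each of its actions is $\delta$-optimal at the state where it is applied. *Optimal* means $\delta=0$. A state with two optimal actions is a *tie*.

By the Bellman equation, $J_c(s,\gamma)-V_c(s)$ is the expected discounted sum of the gaps $Q_c-V_c$ incurred by $\gamma$. So $\gamma$ is optimal if and only if all its words are optimal. If all its words are $\delta$-optimal, its loss is at most $\delta/(1-\beta)$.

Let $\Omega$ be the compact space of left-infinite words, and let $[w]\subset\Omega$ be the set of those with suffix $w$. As $w$ runs through the suffixes of $\omega\in\Omega$, the sets $F_w(\mathcal P(\mathbb X))$ are nested and their closures shrink to a point $z_\omega$. Together with the last $d$ letters of $\omega$, this defines a state $s_\omega$. It is continuous in $\omega$, and $s_{\omega w}=s_\omega w$.

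### 2.3. Typical costs

Let $c_0$ be any cost, and let $(\varphi_i)$ be a finite or countable family of costs with $\sum_i\|\varphi_i\|<\infty$. Put
$$c_\xi=c_0+\sum_i\xi_i\varphi_i,$$
where the $\xi_i$ are independent and uniform on $[-1,1]$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\xi$. The $\varphi_i$ may be arbitrarily small. Since $c_0$ is arbitrary, our almost everywhere statements are prevalence statements in the sense of [12].

**Definition 2.1.** The family is *$k$-resolving* if every finite signed measure $\nu$ on $\Omega\times\mathbb U$ with $\int\tilde\varphi_i(s_\omega,u)\,d\nu=0$ for all $i$ satisfies $\nu([w]\times\{u\})=0$ for all $w\in A^k$ and $u\in\mathbb U$.

Call a model *identifiable* if, for finite signed measures $\mu_a$, the relation $\sum_a\mu_aK_a=0$ forces every $\mu_a=0$. Such models are dense among continuous state models (Lemma C.1).

**Lemma 2.2.**

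(i) In any model, a family is $k$-resolving if its span contains all functions of the last $k$ letters and the action. For $k=0$ these functions are just prices on the actions.

(ii) Let the model be identifiable and $d=0$. If no nonzero finite signed measure on $\mathbb X\times\mathbb U$ annihilates all $\varphi_i$, then the family is $k$-resolving for every $k$.

*Proof.* Part (i) is immediate. For (ii), let $\nu$ be as in Definition 2.1 and fix $u$. The hypothesis gives $\int z_\omega\,\nu(d\omega,u)=0$. For a word $w$, put $\nu_w(E)=\nu(Ew\times\{u\})$ and
$$\mu_w=\int\frac{z_\omega}{p(w|z_\omega)}\,\nu_w(d\omega).$$
Then $\mu_\emptyset=0$. Splitting $\omega$ according to its last letter gives $\mu_w=\sum_a\mu_{aw}K_a$. By identifiability and induction, every $\mu_w$ vanishes. Finally, $\nu([w]\times\{u\})=(\mu_wK_w)(\mathbb X)=0$. ∎

The proof also shows that in an identifiable model distinct pasts give distinct beliefs. In such a model the filter really has infinite memory.

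## 3. Exact Optimality of Finite Window Policies

Let $\Omega_c$ be the set of pasts along which all actions were optimal. That is, $\omega\in\Omega_c$ if, whenever $\omega=\omega'w$, the word $w$ is optimal from $s_{\omega'}$. We call $c$ *tie-free* if $s_\omega$ is not a tie for any $\omega\in\Omega_c$.

The following is our main result.

**Theorem 3.1.** Let $\kappa<1$ and $\beta\in(0,1)$. There is an integer $k_*$, depending only on $\mathcal T$, $O$ and $\beta$, with the following property. For every $c_0$ and every $k_*$-resolving family, $c_\xi$ is tie-free for almost every $\xi$.

*Proof.* See Appendix A. ∎

**Remark 3.1.** The beliefs reachable under one window rule are covered by sets whose diameters have a sum of order $S_n$. One therefore expects a randomly placed switching surface to miss them when $S_n\to0$. There are two obstacles. The switching surface is defined only implicitly, through the Bellman equation. Moreover, each tie adds branches to the set of optimal trajectories, which may in turn produce more ties. We use the concavity of $V_c$ in $c$ twice: first to limit the branching caused by ties, and then to exclude ties altogether. ⋄

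The next theorem is a controlled version of the observations of Rabin and Sondik.

**Theorem 3.2.** Let $c$ be tie-free.

(i) There are $M$, $\delta>0$ and $g:A^M\to\mathbb U$ such that, whenever $w\in A^M$ is $\delta$-optimal from a state $s$, the only $\delta$-optimal action at $sw$ is $g(w)$.

(ii) Every optimal policy, from every initial state, satisfies $u_t=g(a_{t-M}\cdots a_{t-1})$ for all $t\ge M$. In particular, $V_c$ is the minimum of finitely many linear functionals of the belief.

(iii) All sufficiently close models and costs are tie-free.

*Proof.* We begin with a compactness claim. Consider models and costs converging to the given ones, and let $\delta_n\to0$. Let $w^n$ be a $\delta_n$-optimal word from some state in the $n$th problem, with $|w^n|\to\infty$. We claim that, along a subsequence, the terminal states converge to $s_\omega$ for some $\omega\in\Omega_c$.

Choose a subsequence along which, for every $j$, the last $j$ letters of $w^n$ are eventually constant. This defines $\omega$. Write $\omega=\omega'w$, and let $z^n$ be the belief on the $n$th path just before the suffix $w$. For each $j$, it is eventually the image of some belief under the last $j$ letters of $\omega'$. The filter maps converge uniformly, so $\limsup_n\|z^n-z_{\omega'}\|\le2\tau_j$. Hence $z^n\to z_{\omega'}$. The Q-functions also converge uniformly, so the first action of $w$ is optimal at $s_{\omega'}$. This proves the claim.

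Suppose (i) fails for every $M$ with $\delta=1/M$. Then there are $1/M$-optimal words $w^M$ of length $M$, and two distinct actions, each of which is $1/M$-optimal at some state ending in $w^M$. By the claim and (2.2), a subsequence gives a tie $s_\omega$ with $\omega\in\Omega_c$. This is a contradiction.

Part (ii) follows from (i), since only finitely many policies obey $g$ from time $M$ on.

If (iii) fails, a sequence of problems converging to the given one has ties at the ends of arbitrarily long optimal words. The claim again gives a tie $s_\omega$ with $\omega\in\Omega_c$. ∎

## 4. Q Iterations with a Finite Window: Exact Optimality and a Quadratic Loss Bound

Let $N\ge\max(d,1)$, and let $I_t=(y_{t-N},a_{t-N}\cdots a_{t-1})$ be the window used in [15]. During exploration, the actions are i.i.d. and each has positive probability. At time $t$ only the entry $(I_t,u_t)$ is updated:
$$\widehat Q_{t+1}(I_t,u_t)=\widehat Q_t(I_t,u_t)+\frac{C_t+\beta\min_u\widehat Q_t(I_{t+1},u)-\widehat Q_t(I_t,u_t)}{1+\#\{j\le t:(I_j,u_j)=(I_t,u_t)\}}.$$
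Here $C_t$ is the realized cost.

**Assumption 4.1.** Under exploration, $\{X_t\}$ is positive Harris recurrent, with invariant law $\pi^*$.

This assumption is in force in this section. It holds, for example, when $\mathcal T$ has a density bounded away from zero.

For $I=(y,w)$, let $s_I$ be the state obtained by conditioning $\pi^*$ on $y$ and then applying $w$. Let $Ia$ be the window that follows $I$ when the letter $a$ occurs. The iterates converge almost surely to the unique solution of
$$Q^N(I,u)=\tilde c(s_I,u)+\beta\sum_{y}p\big((u,y)|z_I\big)\min_{u'}Q^N\big(I(u,y),u'\big). \tag{4.1}$$
This is [15, Theorem 4.1(i)] for $d=0$, and it follows from [16, Theorem 2.1] in general. The latter requires that the time averages of $(I_{t+1},I_t,U_t,C_t)$ converge almost surely to a law that charges every pair $(I,u)$. Assumptions 2.1 and 4.1 ensure this.

**Lemma 4.1.** If $s$ ends in the last $n$ letters of $I$, where $d\le n\le N$, then
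$$|Q^N(I,u)-Q_c(s,u)|\le B\Big(\tau_n+\frac{\beta\tau_N}{1-\beta}\Big).$$

*Proof.* Let $e=\max_{I,u}|Q^N(I,u)-Q_c(s_I,u)|$. The states $s_Ia$ and $s_{Ia}$ end in the same $N$ letters. Comparing (4.1) with the Bellman equation and using (2.2) gives $e\le\beta(e+B\tau_N)$. Now apply (2.2) to $s$ and $s_I$. ∎

**Theorem 4.2.** Let $c$ be tie-free. There is $M_1$ such that the following holds for each $N\ge M_1$, almost surely, for all sufficiently large $t$.

Run any policy that is greedy for $\widehat Q_t$, from any prior and with arbitrary initial contents of the window. Then, on every sample path and at every stage $n\ge M_1$, it takes the unique action that is optimal given the entire history.

*Proof.* Take $M$ and $\delta$ from Theorem 3.2. Choose $n_1\ge\max(d,1)$ such that the bound in Lemma 4.1 is at most $\delta/4$ whenever $n_1\le n\le N$. Put $M_1=n_1+M$.

For large $t$ we have $\|\widehat Q_t-Q^N\|\le\delta/4$. At stage $n\ge n_1$, the true state ends in the last $\min(n,N)$ letters of the window. So $\widehat Q_t$ is within $\delta/2$ of $Q_c$ there, and the greedy action is $\delta$-optimal. Theorem 3.2(i) therefore applies at every stage $n\ge M_1$. ∎

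**Remark 4.1.** The bound (1.1) counts costs from time $N$ on. If the learned policy is also used in the first $N$ steps, Theorem 4.2 says that the loss bounded in (1.1) is zero. ⋄

We now drop the condition $\kappa<1$. Call $(s,I)$ *compatible* if $s$ ends in the $N$ letters of $I$. This is the situation after $N$ or more steps under any policy. Let $\mathrm{Loss}_N(\xi;s,I)$ be the largest value of $J_{c_\xi}(s,\gamma)-V_{c_\xi}(s)$ over the policies $\gamma$ generated from $I$ by a rule that is greedy for $Q^N$.

**Theorem 4.3.** Let the family be $k$-resolving, where
$$\beta^{\lfloor k/2\rfloor+1}<1-\beta. \tag{4.2}$$
There are $C$ and $N_1$ such that the following hold for $N\ge N_1$.

(i) For every compatible pair $(s,I)$,
$$\mathbb E\,\mathrm{Loss}_N(\xi;s,I)\le C\tau_N^2.$$

(ii) If $\bar\kappa<1$, there is $\vartheta\in(0,1)$, independent of $N$, such that
$$\mathbb P\big(\mathrm{Loss}_N(\xi;s,I)>0\text{ for some compatible }(s,I)\big)\le C\tau_N^{1-\vartheta}.$$

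*Proof.* See Appendix B. ∎

Fix a prior and a start-up policy that do not depend on $\xi$. By (i), Markov's inequality and the Borel–Cantelli lemma, almost every cost has expected loss at most $N^2\tau_N^2$ for all large $N$. Where the stability rate comes from Birkhoff's coefficient, as in [7], this doubles the exponent of the first order bound. Part (ii) shows that the window length needed for exact optimality has an exponential tail, whatever the start-up policy.

**Corollary 4.4.** Let $\mathbb X$ be finite.

(i) Let $\kappa<1$, $\beta\in(0,1)$ and $d\ge k_*$. Then the conclusions of Theorems 3.2 and 4.2 hold for Lebesgue almost every cost $c(x,v,u)$.

(ii) Let $\bar\kappa<1$, $\beta<1/2$ and $d=0$. Then, for Lebesgue almost every cost $c(x,u)$ and all large $N$, the loss is zero from every compatible pair.

*Proof.* Take the coordinate basis as the family, and let $c_0$ range over the integer lattice. Apply Lemma 2.2(i). For (i), use Theorem 3.1. For (ii), use Theorem 4.3(ii) with $k=0$ and the Borel–Cantelli lemma. ∎

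## 5. On the Threshold for Generic Exact Optimality

Let $\mathbb X=[0,1]^m$, $d=0$ and $|\mathbb U|,|\mathbb Y|\ge2$. Let $\mathfrak M$ be the space of problems given by a continuous positive transition density, a continuous positive channel, and a continuous cost $c(x,u)$. We give $\mathfrak M$ the topology of uniform convergence. Assumptions 2.1 and 4.1 hold throughout $\mathfrak M$, and each set $\{\kappa<\kappa_0\}$ is open.

**Theorem 5.1.** Fix any $\beta\in(0,1)$.

(i) The tie-free problems form an open and dense subset of $\{\kappa<1\}$. The conclusions of Theorems 3.2 and 4.2 hold on this subset.

(ii) For every $\kappa_0>1$, there is a nonempty open subset of $\{\kappa<\kappa_0\}$ on which the following holds. For every prior, every optimal policy, every $N$ and every sufficiently late time, two histories of positive probability have the same last $N$ letters and no optimal action in common.

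*Proof.* See Appendix C. ∎

On the open sets in (ii), no optimal policy is eventually a finite window policy, even a time-varying one. No small perturbation of the model or the cost changes this.

## 6. Examples

**First example: a quantized scalar system.** Let $\mathbb X=[0,1]$, and let $\mathcal T(\cdot|x,u)$ be the normal law with mean $f(x,u)$ and variance $\sigma^2$, conditioned on $[0,1]$. Suppose $f$ is injective on $\mathbb X\times\mathbb U$ and $\Lambda$-Lipschitz in $x$. The observation reports which of $q$ equal cells contains the state. We show that the model is identifiable and that
$$\kappa\le\frac{\Lambda}{4q\sigma^2}.$$

We use Birkhoff's theorem [4]: a positive kernel whose logarithmic cross ratios are at most $\Delta$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$. Up to a universal constant, this metric dominates the total variation distance between probability measures [18].

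Between two given cells, the logarithmic cross ratio is
$$\frac{(x_1'-x_2')\big(f(x_1,u)-f(x_2,u)\big)}{\sigma^2}\le\frac{\Lambda}{q^2\sigma^2}.$$
The density is bounded above and away from zero, so the first filter step is Lipschitz from total variation to Hilbert's metric. Hence $\tau_n\le C\big(\Lambda/(4q^2\sigma^2)\big)^{n-1}$, which gives the bound on $\kappa$.

Next suppose $\sum_a\mu_aK_a=0$, and restrict this relation to the cell $y$. It says that a compactly supported measure has a Laplace transform vanishing on an interval, so that measure is zero. The measure in question is the image under $f$ of $(\mu_{(u,y)})_u$ multiplied by a positive weight. Since $f$ is injective, every $\mu_{(u,y)}$ is zero.

Thus, however small the noise, any $q>\Lambda/(4\sigma^2)$ makes finite window Q-learning exactly optimal for almost every continuous cost $c(x,u)$.

**Second example: the critical case.** Let $q=|\mathbb Y|\ge 2$ and $\lambda\in(0,1)$. Choose continuous functions $h_1,h_2,h_3$ of the first coordinate of $[0,1]^m$, odd about $1/2$ and of norm less than $1$, such that
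$$\int h_1h_2=\lambda,\qquad\int h_2h_3=0,\qquad\int h_1h_3=:\varrho>0.$$
For $h_1$ and $h_2$, rescale two linearly independent approximations of the sign function. For $h_3$, take a small multiple of the component of $h_1$ orthogonal to $h_2$.

Let $(e_y)_{y\in\mathbb Y}$ be equally spaced from $-1$ to $1$, and define
$$\mathcal T(dx'|x,u)=\big(1+h_1(x)h_2(x')\big)dx',\qquad O(y|x)=\frac{1+e_yh_3(x)}q. \tag{6.1}$$
Put $\chi=(1-\lambda)h_1/\varrho$ and $b(z)=\int\chi\,dz$. The measure $zK_{(u,y)}$ has density $(1+e_yh_3)(1+h_2\int h_1dz)/q$. Integrating shows that $p(a|z)=1/q$ and, for some constant $C_0$,
$$b(F_{(u,y)}z)=f_y(b(z)):=\lambda b(z)+(1-\lambda)e_y,\qquad\|F_az-F_az'\|\le C_0|b(z)-b(z')|. \tag{6.2}$$
So $\tau(w)$ is comparable to $\lambda^{|w|}$, and $\kappa=q\lambda$. This is a continuous version of the binary expansion automaton in [20].

Let $0\in\mathbb U$, and use the cost
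$$c(x,0)=0,\qquad c(x,u)=\theta-\chi(x)\quad(u\ne0). \tag{6.3}$$
Actions do not affect the dynamics, so $Q_c(z,0)-Q_c(z,u)=b(z)-\theta$ for $u\neq0$.

Now take $q=|\mathbb U|=2$ and $\lambda=1/2$, so that $\kappa=1$. Start from $b=0$ and play action $0$ for $N+3$ steps. The last $N+1$ letters determine a dyadic interval of length $2^{-N}$. Within it, $b$ has one of the relative positions $\frac18,\frac38,\frac58,\frac78$, each with unconditional probability $2^{-N-3}$.

If $\theta$ lies in the middle half of its dyadic interval, then every decision based on the window has expected loss at least $2^{-2N-6}$. For almost every $\theta\in(-1,1)$ this occurs for infinitely many $N$. When $\beta<1/2$, Theorem 4.3(i) applies with action prices as the family. Its exponent two therefore cannot be increased.

## 7. Concluding Remarks and Open Cases

For typical costs, the loss of finite memory Q-learning is quadratic in the uniform filter error. It vanishes at a finite window length when the filter contracts faster than the observations branch.

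Our results have the following limits.

- For a fixed finite state space and $\beta\ge1/2$, our almost everywhere statements use costs that may depend on finitely many past letters. We do not know whether costs $c(x,u)$ suffice for almost every finite model.
- When $\kappa<1\le\bar\kappa$, we have no estimate of the window length $M$.
- We require filter stability along all sample paths, which is stronger than the stability in expectation used in [15].
- Theorem 5.1(ii) shows that the constant $1$ is optimal. It does not say that exact optimality fails for every model with $\kappa>1$.

The average cost criterion is not treated here.

## Appendix A. Proof of Theorem 3.1

For $\omega\in\Omega$ and $\gamma\in\Gamma$, define the occupation measure and the *moment sequence*
$$\nu_{\omega,\gamma}=\sum_{w\in\gamma}\beta^{|w|}p(w|z_\omega)\,\delta_{(\omega w,\gamma(w))},\qquad \mathbf m(\omega,\gamma)=\big(J_{\varphi_i}(s_\omega,\gamma)\big)_i.$$
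The $i$th moment is the integral of $\tilde\varphi_i$ against $\nu_{\omega,\gamma}$.

We use an elementary fact about words. If $x_1\cdots x_n$ has periods $j$ and $j'$ with $j+j'\le n$, then
$$x_{n+1-j}=x_{n+1-j-j'}=x_{n+1-j'}. \tag{A.1}$$

**Lemma A.1.** Let the family be $k$-resolving, with $k$ satisfying (4.2). If $\gamma$ and $\gamma'$ have different first actions, then $\mathbf m(\omega,\gamma)\ne\mathbf m(\omega,\gamma')$ for every $\omega$.

*Proof.* Let $x=x_1\cdots x_k$ be the last $k$ letters of $\omega$. Suppose $\omega w\in[x]$ with $1\le|w|\le k/2$. Then $x$ has period $|w|$, and $w$ begins with $x_{k+1-|w|}$. By (A.1), all such words $w$ begin with the same letter. Hence one of the two policies, say $\gamma'$, contains none of them.

Let $u$ be the first action of $\gamma$. Then
$$\nu_{\omega,\gamma'}([x]\times\{u\})\le\frac{\beta^{\lfloor k/2\rfloor+1}}{1-\beta}<1\le\nu_{\omega,\gamma}([x]\times\{u\}).$$
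Apply Definition 2.1 to the difference of the two measures. ∎

The next lemma is a version, uniform in $\omega$, of the classical bound on the singular sets of a concave function [1]. For $E\subset\Omega$, let $W_n(E)$ be the set of suffixes of length $n$ of elements of $E$.

**Lemma A.2.** Let $E\subset\Omega$ be closed and $r\in\mathbb N$. Suppose that
$$\liminf_{n\to\infty}\sum_{w\in W_n(E)}\tau(w)^r=0.$$
Then, for almost every $\xi$, there is no $\omega\in E$ with $r+1$ policies that are $c_\xi$-optimal from $s_\omega$ and have affinely independent moment sequences.

*Proof.* Suppose such policies exist. Their moments remain affinely independent on some $r$ coordinates $i_1,\dots,i_r$. The convex hull of these projections contains a ball with center $\alpha\in\mathbb Q^r$ and rational radius $\eta>0$. Using the best of the $r+1$ policies for the perturbed cost, we get
$$V_{c_\xi+\sum_jt_j\varphi_{i_j}}(s_\omega)\le V_{c_\xi}(s_\omega)+\alpha\cdot t-\eta|t|\qquad\text{for all }t\in\mathbb R^r. \tag{A.2}$$

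There are countably many choices of $(i_1,\dots,i_r,\alpha,\eta)$, so we may fix one. The set of $\xi$ for which (A.2) holds with some $\omega\in E$ is closed. We show that it is null.

Let $\xi$ and $\xi'$ belong to this set and differ only in the chosen coordinates, by a vector $t$. Suppose they have witnesses $\omega,\omega'\in[w]$, with $|w|\ge d$. Apply (A.2) from $\xi$ to $\xi'$ and from $\xi'$ to $\xi$, and add:
$$2\eta|t|\le\big[V_{c_\xi}(s_\omega)-V_{c_\xi}(s_{\omega'})\big]+\big[V_{c_{\xi'}}(s_{\omega'})-V_{c_{\xi'}}(s_\omega)\big]\le2B\tau(w).$$
Thus each $r$-dimensional slice of the set is covered by sets of diameter at most $B\tau(w)/\eta$, one for each $w\in W_n(E)$. By hypothesis, the slice has Lebesgue measure zero. Fubini's theorem completes the proof. ∎

**Choice of constants.** Since $\tau_n$ and $S_n$ decay exponentially, we can choose integers $r$, then $H$, then $\ell\ge H$ such that
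$$|A|^n\tau_n^r\to0,\qquad RS_H\le\tfrac12\ \text{ with }R=(H|A|+1)|\mathbb U|^r,\qquad\frac{r\beta^{\ell+1}}{1-\beta}<(\beta p_0)^H. \tag{A.3}$$
Put $k_*=3\ell$, and note that $k_*$ satisfies (4.2). Call $\omega$ *free* if its last $2\ell$ letters have no period in $\{1,\dots,\ell\}$.

**Lemma A.3.**

(i) For each $\omega$, there is at most one letter $a$ such that $\omega a$ is not free.

(ii) If $\omega$ is free, then the points $\omega w$ with $|w|\le\ell$ have pairwise different suffixes of length $3\ell$.

*Proof.* (i) Let $x=x_1\cdots x_{2\ell-1}$ be the last letters of $\omega$. If $xa$ has period $j\le\ell$, then $x$ has period $j$ and $a=x_{2\ell-j}$. Two distinct such periods have sum at most $2\ell-1$, so by (A.1) they give the same letter.

(ii) Suppose $\omega w$ and $\omega w'$ have the same last $3\ell$ letters, with $|w|\le|w'|\le\ell$. Then $w'=w''w$, and $\omega$ and $\omega w''$ have the same last $2\ell$ letters. If $w''$ were nonempty, those letters would have period $|w''|$. ∎

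**Lemma A.4.** Let the family be $k_*$-resolving. For almost every $\xi$ the following holds: for every $\omega$, the optimal words of length $H$ from $s_\omega$ are covered by at most $R$ policies.

*Proof.* By (A.3), Lemma A.2 applies to $E=\Omega$ and $r$. Take $\xi$ outside its exceptional set.

First let $\omega$ be free, and let $w$ be an optimal word from $s_\omega$ with $|w|\le H$. We claim that fewer than $r$ proper prefixes of $w$ lead to ties. Suppose instead that the distinct proper prefixes $w_1,\dots,w_r$ do.

Let $\gamma_0$ be an optimal policy containing $w$. For $1\le j\le r$, let $u_j$ be an optimal action after $w_j$ other than the one used by $w$. Let $\gamma_j$ be an optimal policy that contains $w_j$ and has $\gamma_j(w_j)=u_j$. Put
$$E_j=[\text{last }3\ell\text{ letters of }\omega w_j]\times\{u_j\}.$$

By Lemma A.3(ii), the only word of length at most $\ell$ that can contribute to $\nu_{\omega,\gamma_i}(E_j)$ is $w_j$. It contributes at least $(\beta p_0)^H$ when $i=j$. It contributes nothing when $i\ne j$, because $\gamma_i$ either leaves $w$ before $w_j$ or uses the action of $w$ there. Longer words contribute at most $\beta^{\ell+1}/(1-\beta)$ in total.

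By (A.3), the matrix $\big((\nu_{\omega,\gamma_i}-\nu_{\omega,\gamma_0})(E_j)\big)_{i,j=1}^r$ is strictly diagonally dominant, and hence invertible. If a linear combination of the measures $\nu_{\omega,\gamma_i}-\nu_{\omega,\gamma_0}$ has all moments zero, then by Definition 2.1 it vanishes on every $E_j$, so it is the trivial combination. Thus the $r+1$ moment sequences are affinely independent. This contradicts the choice of $\xi$ and proves the claim.

For each tuple in $\mathbb U^r$, consider a policy that takes the optimal action when it is unique, and takes the $j$th entry of the tuple at the $j$th tie it meets. By the claim, these $|\mathbb U|^r$ policies cover all optimal words of length at most $H$ from a free point.

Now let $\omega$ be arbitrary. By Lemma A.3(i), for each length there is at most one word all of whose nonempty prefixes lead to points that are not free. So, with at most one exception, every word of length $H$ has a shortest nonempty prefix leading to a free point. There are at most $H|A|$ such prefixes, and after each of them $|\mathbb U|^r$ policies suffice. The total is at most $R$. ∎

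**Proof of Theorem 3.1.** Fix $\xi^0$ satisfying Lemma A.4, and put $c=c_{\xi^0}$. We show that almost every $\xi$ in a neighborhood of $\xi^0$ gives a tie-free cost. This suffices, since countably many such neighborhoods cover the full measure set of Lemma A.4.

For each $\omega$, only finitely many words of length $H$ are not optimal from $s_\omega$. By continuity, there are $\delta_\omega>0$ and a cylinder around $\omega$ from which none of them is $\delta_\omega$-optimal. Passing to a finite subcover gives $\delta>0$ and $n_0$ with the following property. For every word $x$ with $|x|\ge n_0$, the words of length $H$ that are $\delta$-optimal from some $s_\omega$, $\omega\in[x]$, are covered by at most $R$ policies.

Let $E$ be the closed set of pasts all of whose actions are $\delta$-optimal for $c$. If $xw\in W_{n+H}(E)$ with $|w|=H$, then $x\in W_n(E)$, and $w$ is $\delta$-optimal from some $s_\omega$ with $\omega\in[x]$. Therefore, for $n\ge n_0$,
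$$\sum_{w'\in W_{n+H}(E)}\tau(w')\le RS_H\sum_{x\in W_n(E)}\tau(x)\le\frac12\sum_{x\in W_n(E)}\tau(x).$$

Lemma A.2 now applies to $E$ with exponent $1$. By Lemma A.1, a tie gives two optimal policies with different moment sequences. So, for almost every $\xi$, no $s_\omega$ with $\omega\in E$ is a tie for $c_\xi$.

Finally, if $\|c_\xi-c\|<\delta(1-\beta)/2$, then every $c_\xi$-optimal action is $\delta$-optimal for $c$. Hence $\Omega_{c_\xi}\subset E$ on this neighborhood of $\xi^0$. ∎

## Appendix B. Proof of Theorem 4.3

The set of triples $(\omega,\gamma,\gamma')$ in which the two policies have different first actions is compact. By Lemma A.1, finitely many moments separate them uniformly. Using (2.2), we obtain $i_0$, $\eta>0$ and $N_1\ge\max(d,1)$ such that
$$\max_{i\le i_0}|J_{\varphi_i}(s,\gamma)-J_{\varphi_i}(s,\gamma')|\ge\eta \tag{B.1}$$
whenever the first actions differ and $s$ ends in a word of length $N_1$.

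Define the sum of second differences
$$D_h(c,s)=\sum_{i\le i_0}\big[2V_c(s)-V_{c+h\varphi_i}(s)-V_{c-h\varphi_i}(s)\big].$$
Each term is nonnegative, because $V_c$ is concave in $c$.

For a concave $\Lambda$-Lipschitz function $f$ on $\mathbb R$, the measure $-f''$ has mass at most $2\Lambda$, and
$$2f(t)-f(t+h)-f(t-h)=\int(h-|t-x|)_+\,(-f'')(dx).$$
The integral of this expression over $t$ is at most $2\Lambda h^2$. Applying this to the $i$th term as a function of $\xi_i$ gives
$$\mathbb E\,D_h(c_\xi,s)\le\frac{h^2}{1-\beta}\sum_{i\le i_0}\|\varphi_i\|. \tag{B.2}$$

**Lemma B.1.** Let $s$ end in a word of length $N_1$. Let $\delta>0$, and put $\delta'=\delta/(1-\beta)$ and $h=2\delta'/\eta$.

(i) If all words of $\gamma$ are $\delta$-optimal from $s$, then $J_c(s,\gamma)-V_c(s)\le2D_h(c,s)$.

(ii) If two actions are $\delta$-optimal at $s$, then $D_h(c,s)\ge\delta'$.

*Proof.* (i) Let $\mathcal D$ be the set of first mistakes of $\gamma$. These are the optimal words $w\in\gamma$ for which $\gamma(w)$ is not optimal at $sw$. No word of $\mathcal D$ is a proper prefix of another.

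For $w\in\mathcal D$, let $\gamma_w$ be the continuation of $\gamma$, and let $\gamma_w^*$ be optimal from $sw$. Replacing every $\gamma_w$ by $\gamma_w^*$ gives an optimal policy $\gamma^*$. Restoring $\gamma_w$ on a subset $\mathcal D'\subset\mathcal D$ changes $J_\varphi(s,\gamma^*)$, for any cost $\varphi$, by
$$\sum_{w\in\mathcal D'}\beta^{|w|}p(w|z)\big[J_\varphi(sw,\gamma_w)-J_\varphi(sw,\gamma_w^*)\big].$$

For $\varphi=c$, each bracket is at most $\delta'$. By (B.1), we can split $\mathcal D$ into $2i_0$ classes, indexed by $\psi\in\{\pm\varphi_i:i\le i_0\}$, such that the bracket for $\varphi=\psi$ is at most $-\eta$ on the class of $\psi$. Let $P_\psi$ be the sum of $\beta^{|w|}p(w|z)$ over that class. Restoring only that class gives
$$V_{c+h\psi}(s)\le J_{c+h\psi}(s,\gamma^*)+(\delta'-h\eta)P_\psi=J_{c+h\psi}(s,\gamma^*)-\delta'P_\psi.$$
Add the inequality $V_{c-h\psi}(s)\le J_{c-h\psi}(s,\gamma^*)$ to obtain
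$$\delta'P_\psi\le2V_c(s)-V_{c+h\psi}(s)-V_{c-h\psi}(s).$$
The loss of $\gamma$ is at most $\delta'\sum_\psi P_\psi$, which proves (i).

(ii) There are an optimal policy $\gamma^*$ and a policy $\gamma$ with a different first action and loss at most $\delta\le\delta'$. By (B.1), some $\psi$ satisfies $J_{c+h\psi}(s,\gamma)\le J_{c+h\psi}(s,\gamma^*)-\delta'$. Conclude as in (i). ∎

**Proof of Theorem 4.3.** By Lemma 4.1, at every compatible pair the greedy actions are $\delta_N$-optimal, where $\delta_N=2B\tau_N/(1-\beta)$. Compatibility is preserved along trajectories. If $\tau_N=0$, the loss is zero. Otherwise, (i) follows from Lemma B.1(i) and (B.2).

For (ii), since $\bar\kappa<1$, there are $n$ and $\vartheta\in(0,1)$ with $\sum_{|w|=n}\tau(w)^\vartheta<1$. By submultiplicativity, the sum $C_\vartheta$ of $\tau(w)^\vartheta$ over all words is finite.

For each word of length $N$, take its shortest suffix $w$ with $|w|\ge N_1$ and $\tau(w)\le\tau_N$. Let $\mathcal W$ be the set of these suffixes. If $w\in\mathcal W$ and $|w|>N_1$, then deleting the first letter of $w$ leaves a word with $\tau>\tau_N$. Hence
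$$|\mathcal W|\le|A|^{N_1}+|A|\,C_\vartheta\,\tau_N^{-\vartheta}.$$

Fix one state $s^w$ ending in each $w\in\mathcal W$. If some loss is positive, then a greedy action fails to be optimal at some compatible pair, so two actions are $\delta_N$-optimal there. By (2.2), two actions are then $(\delta_N+2B\tau_N)$-optimal at some $s^w$. For each $w$, Lemma B.1(ii), (B.2) and Markov's inequality bound the probability of this event by a constant times $\tau_N$. A union bound over $\mathcal W$ gives (ii). ∎

## Appendix C. Proof of Theorem 5.1

**Lemma C.1.** Identifiable models are dense in $\mathfrak M$.

*Proof.* Choose a continuous injection $f:\mathbb X\times\mathbb U\to\mathbb R^m\setminus\{0\}$. Approximate the transition density by
$$\frac{P(x',x,u)+\varepsilon e^{\langle x',f(x,u)\rangle}}{Z(x,u)},$$
where $P(\cdot,\cdot,u)$ is a polynomial that is positive on $\mathbb X^2$, $\varepsilon>0$ is small, and $Z$ normalizes. Perturb the channel slightly so that it is constant on each of $|\mathbb Y|$ small disjoint balls, with linearly independent values $o_j\in\mathbb R^{\mathbb Y}$.

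Suppose $\sum_a\mu_aK_a=0$. Let $\phi_y$ be the density of $\sum_u\int\mathcal T(\cdot|x,u)\,\mu_{(u,y)}(dx)$. It extends to an entire function. On the $j$th ball we have $\sum_yo_j(y)\phi_y=0$, so this identity holds everywhere. By linear independence, every $\phi_y$ is zero.

Let $\bar\mu_y$ be the image under $f$ of the measure $\mu_{(u,y)}(dx)/Z(x,u)$ on $\mathbb X\times\mathbb U$. Since $\phi_y=0$, the Laplace transform of $\bar\mu_y$ is a polynomial. It is bounded on $i\mathbb R^m$, so it is constant, and $\bar\mu_y$ is a multiple of $\delta_0$. But $0$ is not in the range of $f$, so $\bar\mu_y=0$. Injectivity of $f$ gives $\mu_{(u,y)}=0$. ∎

**Proof of (i).** Openness is Theorem 3.2(iii). For density, first perturb the model to an identifiable one, keeping $\kappa<1$. Then take continuous $\varphi_i$ with dense span in $C(\mathbb X\times\mathbb U)$ and with $\sum_i\|\varphi_i\|$ arbitrarily small. Lemma 2.2(ii) and Theorem 3.1 give a tie-free cost close to the original one. ∎

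**Proof of (ii).** We use a covering argument of the kind used for blenders in smooth dynamics [5].

*Step 1: the reference problem.* Let $q=|\mathbb Y|$. Since $q\ge2$ and $\beta<1$, we can choose
$$\frac1q<\lambda<\min\Big(1,\frac{\kappa_0}q,\frac1{2\beta}\Big).$$
Use the model (6.1), which has $\kappa=q\lambda<\kappa_0$. The range of $b$ is a closed interval invariant under all $f_y$, so it contains $[-1,1]$.

Because $q\lambda>1$, there is $r_0\in(0,1)$ with $\lambda r_0>(1-\lambda)/(q-1)$. The intervals $f_y((-r_0,r_0))$ then overlap and cover $(-r_1,r_1)$, where $r_1=1-\lambda+\lambda r_0\in(r_0,1)$. Fix $\theta\in(r_0,r_1)$ and use the cost (6.3). For some $m_0>0$,
$$[-r_0,\theta+m_0]\subset\bigcup_yf_y\big([-r_0+m_0,\ r_0-m_0]\big). \tag{C.1}$$
Choose $\zeta>0$ such that
$$C_0\zeta<\lambda,\qquad 3\zeta/\lambda\le m_0,\qquad r_0+\frac{5\zeta}{1-\lambda}<\theta.$$

In this model the observations are i.i.d. and uniform. By (6.2), $J_c(z,\gamma)$ is affine in $b(z)$, with slope $-\sum_t(\beta\lambda)^t\Pr(u_t\ne0)$. So if $\gamma$ starts with action $0$ and $\gamma'$ does not, then $J_c(z,\gamma)-J_c(z,\gamma')$ has slope at least
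$$\iota:=1-\frac{\beta\lambda}{1-\beta\lambda}>0.$$

*Step 2: monotonicity in nearby problems.* We mark the quantities of a nearby problem by a hat. For any $\varepsilon>0$, all problems in a small enough neighborhood satisfy $\kappa<\kappa_0$ and
$$\|\hat F_az-F_az\|\le\varepsilon,\qquad\mathrm{Lip}(\hat F_a-F_a)\le\varepsilon,\qquad|\hat J(z,\gamma)-J_c(z,\gamma)|\le\varepsilon.$$
Choose $\varepsilon$ so small that
$$2\varepsilon<\iota\zeta,\qquad\varepsilon\|\chi\|<\frac{\zeta(1-\lambda)}2,\qquad\lambda-\frac{\varepsilon\|\chi\|}\zeta>C_0\zeta+\varepsilon.$$

Let $G(z)=\hat Q(z,0)-\min_{u\ne0}\hat Q(z,u)$. Then $|G(z)-(b(z)-\theta)|\le2\varepsilon<\zeta$. If $G(z)<0$, then $0$ is the only optimal action at $z$. If $G(z)>0$, then $0$ is not optimal at $z$.

Write $z\prec z'$ if $\Delta:=b(z')-b(z)>\zeta\|z'-z\|$. For such a pair,
$$b(\hat F_az')-b(\hat F_az)\ge\Big(\lambda-\frac{\varepsilon\|\chi\|}\zeta\Big)\Delta,\qquad\|\hat F_az'-\hat F_az\|\le\Big(C_0+\frac\varepsilon\zeta\Big)\Delta.$$
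Hence each $\hat F_a$ preserves $\prec$.

Next let $\gamma$ attain $\hat Q(z',0)$, and let $\gamma'$ attain $\min_{u\ne0}\hat Q(z,u)$. Since $\hat J-J_c$ is linear in the belief,
$$G(z')-G(z)\ge\big[\hat J(z',\gamma)-\hat J(z',\gamma')\big]-\big[\hat J(z,\gamma)-\hat J(z,\gamma')\big]\ge\iota\Delta-2\varepsilon\|z'-z\|>0.$$

Thus $G\circ\hat F_w$ is strictly increasing for $\prec$, for every word $w$. Beliefs are at distance at most $2$. So if $G\circ\hat F_w$ has a zero with $b$-value $\ell$, then
$$G(\hat F_wz)>0\ \text{ when }b(z)>\ell+2\zeta,\qquad G(\hat F_wz)<0\ \text{ when }b(z)<\ell-2\zeta. \tag{C.2}$$

*Step 3: pulling back the switching surface.* Let $w_0$ be the empty word. By continuity, $G$ has a zero whose $b$-value $\ell_0$ is within $\zeta$ of $\theta$. We construct words $w_n=(0,y_n)w_{n-1}$ and zeros of $G\circ\hat F_{w_n}$ whose $b$-values $\ell_n$ satisfy
$$|\ell_n|\le r_0,\qquad|f_{y_n}(\ell_n)-\ell_{n-1}|\le3\zeta\qquad(n\ge1). \tag{C.3}$$

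By (C.1), write $\ell_{n-1}=f_{y_n}(\ell')$ with $|\ell'|\le r_0-m_0$. Take beliefs $z^\pm$ with $b(z^\pm)=\ell'\pm3\zeta/\lambda$. Their images under $\hat F_{(0,y_n)}$ have $b$-values at distance less than $\zeta$ from $\ell_{n-1}\pm3\zeta$. By (C.2), $G\circ\hat F_{w_n}$ has opposite signs at $z^+$ and $z^-$. Any zero on the segment between them satisfies (C.3).

*Step 4: two optimal histories.* Fix a prior, an optimal policy and $N$. The intervals $f_y([-1,1])$ cover $[-1,1]$. By (6.2), for any target in $[-1,1]$ there is an observation string of length $t$ after which, whatever the actions, $b$ is within
$$\lambda^t(1+\|\chi\|)+\frac{\varepsilon\|\chi\|}{1-\lambda}$$
of the target. For large $t$ this is less than $\zeta$. Apply this to the two targets $\ell_N\pm3\zeta$, and then append the observations of $w_N$ to both strings.

Suppose the actions of $w_N$ are used along these last $N$ steps. Let $d_n$ be the distance from $b$ to $\ell_n$ when $n$ steps remain. Then $d_N\le4\zeta$, and (C.3) gives $d_{n-1}\le\lambda d_n+4\zeta$. So $d_n\le4\zeta/(1-\lambda)$ for all $n$.

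For $n\ge1$ it follows that $b\le r_0+4\zeta/(1-\lambda)<\theta-\zeta$, and hence $G<0$. By induction, the optimal policy does use action $0$ at each of these $N$ steps.

We have obtained two histories of length $t+N$, both of positive probability and both ending in $w_N$. By (C.2), $G$ is positive at the end of one and negative at the end of the other. They have no optimal action in common. ∎
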